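# A Direct Convergence Proof for Two-Timescale Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-timescale network (TTN) estimates a value function linearly from features that are themselves being learned. Chung et al. (2019) state that the network converges to the asymptotically stable equilibria of a gradient flow, and that the TD(λ) weights converge to a projected fixed point. That statement cannot be proved as printed: we give a two-state example in which both conclusions fail. We prove a corrected statement under the original hypotheses. The network converges to the set of all equilibria. If it has an asymptotically stable limit point, the entire original conclusion holds. Whenever the weights are bounded, every limit point solves the projected Bellman equation, whatever the rank of the features. The proof replaces the ODE method, two-timescale theory and the convergence theorem for linear TD by two one-step inequalities. The same tools cover GTD2 without differential inclusions.

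## 1 Introduction

Linear policy evaluation is well understood when the features are fixed and independent (Tsitsiklis and Van Roy, 1997). Learned features are neither. They move during training, and their rank can drop in the limit. The TTNs of Chung et al. (2019) address the movement by training the features slowly, on a surrogate loss, while a faster linear method estimates the values.

The original analysis rests on several substantial theorems. It treats the network by the ODE method (Borkar, 2008), freezes the features by a two-timescale argument (Borkar, 1997), and then quotes Tsitsiklis and Van Roy (1997). For GTD2 it adds two-timescale differential inclusions (Ramaswamy and Bhatnagar, 2016).

We know of no other proof for TTNs, and the closest results handle either dependence or movement. For fixed, dependent features, Wang and Zhang (2026) analyze TD through the invariant sets of its ODE, Xie et al. (2025) use the distance to the solution set as a Lyapunov function, and Yu (2017) treats gradient TD methods. Mahadevan et al. (2026) allow two timescales with Markov noise, but require a unique fast equilibrium that is Lipschitz in the slow parameter. In a TTN, the set of TD solutions can jump where the rank changes.

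In this work, we avoid tracking that set. We follow the *expected TD update*, which is smooth in the features at every rank. Its squared norm is the objective of the first gradient TD algorithm (Sutton et al., 2008). We show that ordinary TD(λ) decreases it, by an inequality that involves no eigenvalue of the feature covariance. For the network, the Lipschitz hypothesis of the original theorem forces the mean update to point into the constraint set, so the projection drops out of the descent inequality. One short lemma removes the Markov noise from both inequalities. The only probabilistic results we import are the convergence of $L^2$-bounded martingales and the geometric convergence of a finite ergodic chain to its stationary distribution.

## 2 Background

A fixed policy in a finite MDP generates transitions $X_t=(S_t,A_t,S_{t+1})$, rewards $R_{t+1}=R(X_t)$ and discounts $\gamma_{t+1}=\gamma(X_t)\in[0,1]$. The state chain is ergodic, with stationary distribution $\mathbf d_\pi$. Let $D=\operatorname{diag}(\mathbf d_\pi)$, and let $\mu$ be the stationary law of $X_t$. Define

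$$r(s)=\mathbb E[R_1\mid S_0=s],\qquad P_\gamma(s,s')=\mathbb E[\gamma_1\mathbb 1\{S_1=s'\}\mid S_0=s].$$

For the Bellman equation $V=r+P_\gamma V$ to determine a value function, some possible transition must have $\gamma<1$, and we take this as part of the setting. Such a transition can occur within $|\mathcal S|$ steps from any state, so the powers of $P_\gamma$ decay geometrically. For $\lambda\in[0,1]$, the λ-Bellman operator is

$$T^{(\lambda)}V=V+(I-\lambda P_\gamma)^{-1}(r+P_\gamma V-V).$$

As in Chung et al. (2019), the features $x_\theta(s)\in\mathbb R^d$ are twice continuously differentiable in $\theta\in\mathbb R^m$. They form the rows of a matrix $\Phi_\theta$, and $\Pi_\theta$ is the $D$-orthogonal projection onto its column space. The projected Bellman equation is

$$\Pi_\theta T^{(\lambda)}(\Phi_\theta w)=\Phi_\theta w. \tag{1}$$

Put $b=D(I-\lambda P_\gamma)^{-1}r$ and $M=D(I-\lambda P_\gamma)^{-1}(I-P_\gamma)$, so that $D(T^{(\lambda)}V-V)=b-MV$. At every rank, (1) is equivalent to the vanishing of the expected update

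$$g(\theta,w)=\Phi_\theta^\top(b-M\Phi_\theta w).$$

## 3 Two-Timescale Networks and Their Mean Dynamics

The TD error on a transition $\tau=(s,a,s')$ is

$$\delta(\theta,w;\tau)=R(\tau)+\gamma(\tau)x_\theta(s')^\top w-x_\theta(s)^\top w.$$

The slow part of a TTN has its own output weights $\bar w$. Its parameter $\bar\theta=(\theta,\bar w)$ is trained on the mean-squared TD error $L(\bar\theta)=\sum_\tau\mu(\tau)\delta(\theta,\bar w;\tau)^2$ by

$$\bar\theta_{t+1}=\Gamma^\Theta\big(\bar\theta_t+\xi_tH(\bar\theta_t,X_t)\big),\qquad H(\bar\theta,\tau)=-\tfrac12\nabla_{\bar\theta}\,\delta(\theta,\bar w;\tau)^2. \tag{2}$$

Here $\Gamma^\Theta$ is the Euclidean projection onto a compact convex set $\Theta$ with nonempty interior. The fast part runs TD(λ), without projection. With $e_{-1}=0$ and $\delta_t=\delta(\theta_t,w_t;X_t)$,

$$e_t=\lambda\gamma_te_{t-1}+x_{\theta_t}(S_t),\qquad w_{t+1}=w_t+\alpha_t\delta_te_t. \tag{3}$$

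This is the standard indexing of the trace. Algorithm 2 of Chung et al. shifts it by one step, but the theorem they quote concerns the standard version.

The mean slow update is $h=-\frac12\nabla L$, and the projected ODE is

$$\frac{d\bar\theta}{dt}=\widehat\Gamma^\Theta_{\bar\theta}\big(h(\bar\theta)\big),\qquad \widehat\Gamma^\Theta_{\bar\theta}(y)=\lim_{\epsilon\downarrow0}\frac{\Gamma^\Theta(\bar\theta+\epsilon y)-\bar\theta}{\epsilon}. \tag{4}$$

Let $\mathcal E$ be its set of equilibria. Let $\mathcal K$ be the set of asymptotically stable equilibria inside $\Theta$, that is, in its interior.

## 4 Convergence of the TTN Algorithm

Theorem 1 of Chung et al. (2019) asserts that, almost surely, $\bar\theta_t\to\mathcal K$ and $w_t$ converges to a solution of (1) for the limiting parameter $\bar\theta^*\in\mathcal K$. Three points in that statement need attention.

1. It assumes that $\Gamma^\Theta$ is Fréchet differentiable. Taken literally, this never holds: at a smooth boundary point with outer normal $\nu$, the limit in (4) sends $\nu$ to $0$ and $-\nu$ to $-\nu$, so it is not linear. We require only that the one-sided limit exists.

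2. The set $\mathcal K$ can be empty, so the unconditional conclusion must concern $\mathcal E$. This agrees with Remark 2 of Chung et al., which identifies the limit set with the zeros of $\nabla L$.

3. Even after that change, the weights can be unbounded. No unconditional convergence statement about $w_t$ is possible.

Section 5 proves the last two points. The assumptions below are the original ones: on-policy sampling from an ergodic chain, and Robbins–Monro step sizes with $\xi_t/\alpha_t\to0$. They are listed in Appendix A, together with the proof and the result for GTD2.

**Theorem 1.** *Let $\Theta\subset\mathbb R^{m+d}$ be compact and convex with smooth boundary, and let the vector field in (4) be Lipschitz on $\Theta$. Under Assumptions 1–3, almost surely:*

*(a) $L(\bar\theta_t)$ converges, $\nabla L(\bar\theta_t)\to0$, and $\operatorname{dist}(\bar\theta_t,\mathcal E)\to0$.*

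**TD(λ) convergence.** *Add Assumption 4-TD and let $\lambda\in[0,1]$. Almost surely, the following implications hold.*

*(b) If $w_t$ is bounded, then every limit point $(\theta^*,w^*)$ of $(\theta_t,w_t)$ satisfies (1).*

*(c) If $\theta_t\to\theta^*$ and $\ker\Phi_{\theta^*}\subseteq\ker\Phi_{\theta_t}$ for all large $t$, then $w_t$ converges to a point $w^*$, and $(\theta^*,w^*)$ satisfies (1).*

*(d) If $\bar\theta_t$ has a limit point $\bar\theta^*\in\mathcal K$, then $\bar\theta_t\to\bar\theta^*$, $w_t$ converges to a point $w^*$, and $(\theta^*,w^*)$ satisfies (1).*

Part (d) assumes neither bounded weights nor independent features. Its premise is part of the original conclusion, so it establishes that conclusion on almost every run on which it could hold. In particular, the original theorem holds verbatim when $\mathcal E=\mathcal K$. Part (c) also covers lasting dependencies, such as dead or duplicated units.

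## 5 A Counterexample

Take states $\{1,2\}$ and one action, with each next state drawn uniformly. Let $\gamma\equiv\frac12$. The reward is $1$ on the transition $1\to2$ and $0$ otherwise. Use the single feature $x_\theta(s)=s\theta$, and let $\Theta$ be the unit disc.

**The set $\mathcal K$ is empty.** Put $k_t=S_t-S_{t+1}/2\in\{0,\frac12,1,\frac32\}$. The TD error is $R_{t+1}-k_t\theta w$, and $R_{t+1}k_t=0$. Hence

$$L(\theta,\bar w)=\tfrac14+\tfrac78\theta^2\bar w^2,\qquad \langle h(\bar\theta),\bar\theta\rangle=-\tfrac74\theta^2\bar w^2 .$$

On the unit circle, $h$ is zero or points strictly inward. The field in (4) therefore equals $h$ and is Lipschitz, as required. Its equilibria are the points of the disc on the two axes. None is isolated, so none is asymptotically stable.

**The weights are unbounded.** Take $\lambda=0$, $\theta_0=\bar w_0=\frac12$, and any admissible step sizes with $\xi_t\le1$. By induction $\bar w_t=\theta_t$, the projection is inactive, and

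$$\theta_{t+1}=\theta_t(1-\xi_tk_t^2\theta_t^2),$$

with every factor in $[\frac7{16},1]$. Theorem 1(a) gives $\theta_t\to0$, so the network converges to a global minimizer of $L$. The product of the factors can vanish only if $\sum\xi_t\theta_t^2=\infty$, and therefore $\sum\alpha_t\theta_t=\infty$.

On a run with bounded weights, using $R_{t+1}S_t=R_{t+1}$,

$$w_{t+1}-w_t=\alpha_t\theta_tS_t(R_{t+1}-k_t\theta_tw_t)=\alpha_t\theta_t\big(\tfrac14+o(1)\big)+\alpha_t\theta_t\big(R_{t+1}-\tfrac14\big).$$

The last terms form an almost surely convergent series by Lemma 1 below. Thus $w_t\to\infty$, a contradiction. The weights are unbounded with probability one.

## 6 Discussion and Conclusion

The convergence of TTNs follows from descent of two quantities: the surrogate loss and the size of the expected TD update. The argument never freezes the features or compares the iterates with a continuous trajectory. It allows non-monotone step sizes, and the unbounded traces that arise in episodic tasks when $\lambda=1$.

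The analysis also separates two kinds of dependence among features. A dependence that holds exactly from some time on is harmless. One that appears only in the limit can make the weights unbounded as they compensate for a vanishing feature. Outside cases (c) and (d), we identify the limit points of bounded weights but do not claim that there is only one.

## A Convergence Proof

### A.1 Definitions & Notations

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\Delta c_t=c_{t+1}-c_t$.
- Constants in $O(\cdot)$ may depend on the sample path. The constants $C<\infty$ and $\rho\in(0,1)$ are deterministic and may change between uses.
- Adapted means adapted to $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Initial parameters are arbitrary and fixed, with $\bar\theta_0\in\Theta$.
- A sequence $c_t$ is *tame* if it is bounded and $\sum|\Delta c_t|^2<\infty$. Products and Lipschitz functions of tame sequences are tame.
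- An adapted sequence $N_t$ is a *mixing noise* if $\|\mathbb E[N_{t+k}\mid\mathcal F_t]\|_2\le C\rho^k$ for all $t,k\ge0$.

### A.2 Assumptions

Call a deterministic sequence $a_t>0$ a *step-size sequence* if $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

**Assumption 1:** $\xi_t$ is a step-size sequence.

**Assumption 2:** The state chain under the policy is irreducible and aperiodic.

**Assumption 3:** The data form one trajectory of the policy, from an arbitrary initial state.

**Assumption 4-TD:** $\alpha_t$ is a step-size sequence and $\xi_t/\alpha_t\to0$.

**Assumption 4-GTD2:** $\alpha_t$ and $\beta_t$ are step-size sequences, $\beta_t/\alpha_t\to0$ and $\xi_t/\beta_t\to0$.

By Assumption 2, the $k$-step law of the chain is within $C\rho^k$ of $\mathbf d_\pi$. Hence $I_t(\tau)=\mathbb 1\{X_t=\tau\}-\mu(\tau)$ is a mixing noise for every transition $\tau$.

### A.3 Convergence Analysis

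The first lemma removes the noise. It is a form of the classical Poisson-equation or perturbed test function argument (Benveniste et al., 1990; Kushner and Yin, 2003), applied to a mixingale (McLeish, 1975).

**Lemma 1.** *Let $a_t$ be a step-size sequence, $N_t$ a mixing noise and $c_t$ adapted. Then $\sum a_t\langle c_t,N_t\rangle$ converges almost surely on the event that $c_t$ is tame.*

*Proof.* Let $Q_t=\sum_{k\ge0}a_{t+k}\mathbb E[N_{t+k}\mid\mathcal F_t]$ and $Y_{t+1}=Q_{t+1}-\mathbb E[Q_{t+1}\mid\mathcal F_t]$. The bound $\|Q_t\|_2\le C\sum_k\rho^ka_{t+k}$ is square-summable in $t$, by the triangle inequality in $\ell^2$. So $\sum\mathbb E|Y_t|^2<\infty$, and $\sum|Q_t|^2<\infty$ almost surely. Since $a_tN_t=Q_t-Q_{t+1}+Y_{t+1}$,

$$a_t\langle c_t,N_t\rangle=\big(\langle c_t,Q_t\rangle-\langle c_{t+1},Q_{t+1}\rangle\big)+\langle\Delta c_t,Q_{t+1}\rangle+\langle c_t,Y_{t+1}\rangle.$$

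When $c_t$ is tame, the first terms telescope to a limit, and the second are summable by Cauchy–Schwarz. For each integer $n$, the martingale $\sum\mathbb 1\{|c_t|\le n\}\langle c_t,Y_{t+1}\rangle$ is bounded in $L^2$, so it converges almost surely. Taking $n\ge\sup_t|c_t|$ handles the third terms. ∎

The second lemma is a standard deterministic drift argument.

**Lemma 2.** *Let $\ell_t\ge0$, let $a_t$ be a step-size sequence, and let $\psi\ge0$ be nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. Suppose that for every $\eta>0$ there is a convergent series $\sum\varepsilon_t$ with*

$$\Delta\ell_t\le-a_t\big(\psi(\ell_t)-\eta\big)+\varepsilon_t\quad\text{for all large }t.$$

*Then $\ell_t\to0$.*

*Proof.* Fix $\kappa>0$, take $\eta=\psi(\kappa)/2$, and put $\ell'_t=\ell_t+\sum_{k\ge t}\varepsilon_k=\ell_t+o(1)$. For large $t$, the sequence $\ell'_t$ never rises by more than $\kappa$, and it falls by at least $\eta a_t$ whenever $\ell'_t\ge2\kappa$. Since $\sum a_t=\infty$, it drops below $2\kappa$, and afterwards it stays below $3\kappa$. So $\limsup\ell_t\le3\kappa$. ∎

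We can now analyze the network. Once the projection is removed, this is the usual argument for gradient methods (Alber et al., 1998; Bertsekas and Tsitsiklis, 2000).

*Proof of Theorem 1(a).* The field in (4) equals $h$ in the interior of $\Theta$. Both are continuous, so they agree on all of $\Theta$, and $\mathcal E=\{\bar\theta\in\Theta:h(\bar\theta)=0\}$. If $\nu$ is an outer normal at $\bar\theta$, meaning $\langle\nu,y-\bar\theta\rangle\le0$ for all $y\in\Theta$, the limit in (4) now gives

$$\langle\nu,h(\bar\theta)\rangle\le0. \tag{5}$$

Write $h_t=h(\bar\theta_t)$. The function $H$ is bounded and Lipschitz on $\Theta$, so $\Delta\bar\theta_t$ and $\Delta h_t$ are $O(\xi_t)$. By (2), $\Delta\bar\theta_t=\xi_tH(\bar\theta_t,X_t)-\nu_t$, where $\nu_t$ is an outer normal at $\bar\theta_{t+1}$, possibly zero. Expand $L$ around $\bar\theta_{t+1}$ and use (5):

$$\begin{aligned}\tfrac12\Delta L(\bar\theta_t)&=-\langle h_{t+1},\Delta\bar\theta_t\rangle+O(\xi_t^2)\le-\xi_t\langle h_t,H(\bar\theta_t,X_t)\rangle+O(\xi_t^2)\\&=-\xi_t|h_t|^2-\xi_t\sum_\tau\langle h_t,H(\bar\theta_t,\tau)\rangle I_t(\tau)+O(\xi_t^2).\end{aligned}$$

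The coefficients of $I_t(\tau)$ are tame, so the last two terms form convergent series by Lemma 1. As $L\ge0$, it follows that $L(\bar\theta_t)$ converges and $\sum\xi_t|h_t|^2<\infty$.

The increments of $|h_t|^3$ are $O(\xi_t|h_t|^2+\xi_t^3)$, hence summable. So $|h_t|$ converges, and its limit is $0$ because $\sum\xi_t=\infty$. Compactness of $\Theta$ gives $\operatorname{dist}(\bar\theta_t,\mathcal E)\to0$. ∎

### A.4 TD(λ) Algorithm

Write $\Phi_t=\Phi_{\theta_t}$. This sequence is adapted and bounded, with $|\Delta\Phi_t|\le C\xi_t$. Let $\mathbf 1_s$ be the coordinate vector of state $s$. Define the tabular trace, with $z_{-1}=0$, and the samples of $b$ and $M$ by

$$z_t=\lambda\gamma_tz_{t-1}+\mathbf 1_{S_t},\qquad b_t=z_tR_{t+1},\qquad M_t=z_t(\mathbf 1_{S_t}-\gamma_{t+1}\mathbf 1_{S_{t+1}})^\top .$$

These do not depend on any learned parameter. The difference $\tilde e_t=e_t-\Phi_t^\top z_t$ measures the effect of outdated features in the trace.

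Part (i) of the next lemma is known (Tsitsiklis and Van Roy, 1997; White, 2017). We prove it by a Dirichlet-form identity of the kind used by Ollivier (2018).

**Lemma 3.** *(i) $v^\top Mv>0$ for all $v\ne0$. (ii) $b_t-b$ and $M_t-M$ are mixing noises. (iii) Almost surely, $\sum\alpha_t^2|z_t|^2<\infty$ and $\sum\alpha_t|\tilde e_t|<\infty$.*

*Proof.* (i) For the stationary chain, $j\ge1$ and $G=\gamma_1\cdots\gamma_j$,

$$2v^\top D(I-P_\gamma^j)v=\mathbb E\big[G\,(v(S_0)-v(S_j))^2+(1-G)(v(S_0)^2+v(S_j)^2)\big]\ge0.$$

If this vanishes for $j=1$, then $v$ is constant by irreducibility, and zero because some transition is discounted. Now use $M=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}D(I-P_\gamma^j)$ for $\lambda<1$, and $M=D$ for $\lambda=1$.

(ii) We have $z_t=\sum_{j=0}^tG_{t,j}\mathbf 1_{S_{t-j}}$, where $G_{t,j}=\lambda^j\gamma_{t-j+1}\cdots\gamma_t\in[0,1]$. Since $\mathbb EG_{t,j}^2\le\mathbb EG_{t,j}$ is at most the largest row sum of $P_\gamma^j$,

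$$\|G_{t,j}\|_2\le C\rho^j. \tag{6}$$

Expand $b_{t+k}$ and $M_{t+k}$ accordingly. Their $j$-th terms are uniformly bounded functions of the trajectory from $S_{t+k-j}$ onward. If that state had law $\mathbf d_\pi$, their means would be $D(\lambda P_\gamma)^jr$ and $D(\lambda P_\gamma)^j(I-P_\gamma)$. Summed over $j\ge0$, these means give $b$ and $M$.

For $j\le k/2$, the conditional mean of the $j$-th term given $\mathcal F_t$ is within $C\rho^{k-j}$ of its stationary mean. For $j>k/2$, both the term (zero if $j>t+k$) and its stationary mean have $L^2$ norm at most $C\rho^j$, by (6). The total error is at most $C\rho^{k/2}$.

(iii) By (6), $\|z_t\|_2\le C$, which gives the first claim. Next, $\tilde e_t=\sum_{j\le t}G_{t,j}(\Phi_{t-j}-\Phi_t)^\top\mathbf 1_{S_{t-j}}$, so

$$\|\tilde e_t\|_2\le C\sum_{j=1}^t\rho^j(\xi_{t-1}+\dots+\xi_{t-j}).$$

This is square-summable in $t$, since $\sum j\rho^j<\infty$. Cauchy–Schwarz gives $\mathbb E\sum\alpha_t|\tilde e_t|<\infty$. ∎

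The next lemma is the main step. Write $v_t=\Phi_tw_t$, $g_t=\Phi_t^\top(b-Mv_t)$ and $B_t=\Phi_t^\top M\Phi_t$.

**Lemma 4.** *Almost surely, $g_t\to0$ on the event*

$$|\Phi_tw_t|+\xi_t^{-1}|(\Delta\Phi_t)w_t|=O(1+|g_t|). \tag{7}$$

*Proof.* Put $q_t=(1+|g_t|^2)^{1/2}$ and $\zeta_t=\alpha_t|z_t|$. Then $\sum\zeta_t^2<\infty$ by Lemma 3(iii), and $\xi_t=o(\zeta_t)$ because $|z_t|\ge1$.

**Increments.** On the event (7), $\delta_t=O(q_t)$. Also $e_t=O(|z_t|)$, so $\Delta w_t=O(\zeta_tq_t)$. Using (7) again,

$$\Delta v_t=\Phi_t\Delta w_t+O(\xi_tq_t),\qquad \Delta g_t=-B_t\Delta w_t+O(\xi_tq_t). \tag{8}$$

Thus $\Delta v_t$, $\Delta g_t$ and $\Delta q_t$ are all $O(\zeta_tq_t)$. For $y_t=(1,v_t,g_t)$, the ratio $y_t/q_t$ is bounded, and

$$\Delta\Big(\frac{y_t}{q_t}\Big)=\frac{\Delta y_t}{q_t}-\frac{y_{t+1}}{q_{t+1}}\,\frac{\Delta q_t}{q_t}=O(\zeta_t).$$

So $y_t/q_t$ is tame.

**Noise.** Since $\delta_tz_t=b_t-M_tv_t$, the update (3) reads

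$$\Delta w_t=\alpha_t(g_t+n_t+\delta_t\tilde e_t),\qquad n_t=\Phi_t^\top\big[(b_t-b)-(M_t-M)v_t\big].$$

Let $\ell_t=\log q_t$. The inequality $\log x\le x-1$ gives $\Delta\ell_t\le(\langle g_t,\Delta g_t\rangle+\frac12|\Delta g_t|^2)/q_t^2$. Substituting (8),

$$\Delta\ell_t\le-\alpha_t\frac{g_t^\top B_tg_t}{q_t^2}+O(\xi_t)-\alpha_t\frac{g_t^\top B_tn_t}{q_t^2}+O\big(\alpha_t|\tilde e_t|+\zeta_t^2\big). \tag{9}$$

The last term is summable. The quantity $g_t^\top B_tn_t/q_t^2$ is linear in the mixing noise $(b_t-b,M_t-M)$, with coefficients that are polynomials in $\Phi_t$ and $y_t/q_t$. These coefficients are adapted and tame, so the third terms form a convergent series by Lemma 1.

**Drift.** By Lemma 3(i), $g_t^\top B_tg_t\ge c_0|\Phi_tg_t|^2$ for a constant $c_0>0$. Moreover,

$$|g_t|^2=\langle\Phi_tg_t,\;b-Mv_t\rangle=O\big(|\Phi_tg_t|\,q_t\big).$$

So for some path-dependent $c>0$, whatever the rank of $\Phi_t$,

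$$\frac{g_t^\top B_tg_t}{q_t^2}\ge c\,\frac{|g_t|^4}{q_t^4}=c\,(1-e^{-2\ell_t})^2.$$

Since $\xi_t=o(\alpha_t)$, Lemma 2 applies to (9) and gives $\ell_t\to0$. ∎

*Proof of Theorem 1(b).* Bounded weights satisfy (7). Hence $g(\theta_t,w_t)\to0$, and $g$ vanishes at every limit point by continuity. ∎

*Proof of Theorem 1(c).* Let $\mathcal N=\ker\Phi_{\theta^*}$, and write $w_t=w'_t+w''_t$ with $w'_t\in\mathcal N^\perp$ and $w''_t\in\mathcal N$. For large $t$, the matrices $\Phi_t$ vanish on $\mathcal N$. The left side of (7) is then $O(|w'_t|)$, and $g_t=\Phi_t^\top b-B_tw'_t$.

By Lemma 3(i), the limit $B_*$ of $B_t$ is injective on $\mathcal N^\perp$. Hence $|w'_t|=O(1+|g_t|)$, so (7) holds and $g_t\to0$. It follows that $w'_t$ is bounded and $B_*w'_t\to\Phi_{\theta^*}^\top b$. By injectivity, $w'_t$ converges.

In particular, $\delta_t$ is bounded. For large $t$ we have $\Phi_t^\top z_t\in\mathcal N^\perp$, so $|\Delta w''_t|\le\alpha_t|\delta_t||\tilde e_t|$, which is summable. Thus $w_t$ converges, and (b) identifies the limit. ∎

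*Proof of Theorem 1(d).* The limit points of a bounded sequence with vanishing increments form a connected set. By (a), this set lies in $\mathcal E$. An asymptotically stable equilibrium is isolated in $\mathcal E$, so $\bar\theta_t\to\bar\theta^*$.

By (c), it remains to show that $\ker\Phi_{\theta^*}=\{0\}$. Otherwise, take a small nonzero $y$ in this kernel. The point $p=(\theta^*,\bar w^*+y)$ lies in $\Theta$, is attracted to $\bar\theta^*$ by (4), and has $L(p)=L(\bar\theta^*)$. Along (4) we have $dL/dt=-2|h|^2$, so $h$ vanishes on the trajectory from $p$. That trajectory stays at $p\ne\bar\theta^*$, a contradiction. ∎

**Remark 1.** The proofs of (b) and (c) use only that $\Phi_t$ is adapted and bounded, with $|\Delta\Phi_t|\le C\xi_t$. Taking $\Phi_t$ constant proves Lemma 2 of Chung et al. (2019) in full: with frozen features, dependent or not, TD(λ) converges almost surely to a solution of (1).

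### A.5 GTD2 Algorithm

The appendix of Chung et al. (2019) extends their theorem to projected GTD2, with value weights $u\in U$ and auxiliary weights $w\in W$. The sets $U,W\subset\mathbb R^d$ are compact and convex. We use the saddle-point form of the algorithm (Liu et al., 2015). For $\tau=(s,a,s')$, let

$$\Lambda(\theta,u,w;\tau)=\delta(\theta,u;\tau)\,x_\theta(s)^\top w-\tfrac12\big(x_\theta(s)^\top w\big)^2.$$

The updates are

$$w_{t+1}=\Gamma^W\big(w_t+\alpha_t\nabla_w\Lambda(\theta_t,u_t,w_t;X_t)\big),\qquad u_{t+1}=\Gamma^U\big(u_t-\beta_t\nabla_u\Lambda(\theta_t,u_t,w_t;X_t)\big).$$

Write $\Lambda(\theta,u,w)$ for the mean under $\mu$, and $J(\theta,u)=\max_{w\in W}\Lambda(\theta,u,w)$. When $W$ contains an unconstrained maximizer, $J$ is half the mean-squared projected Bellman error. One lemma handles both updates. Its use of the Moreau envelope follows Davis and Drusvyatskiy (2019).

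**Lemma 5.** *Let $\mathcal P$ and $\mathcal Y$ be compact Euclidean sets, with $\mathcal Y$ convex. Let $f(p,y)$ be Lipschitz on $\mathcal P\times\mathcal Y$ and convex in $y$. Let $a_t$ be a step-size sequence, and let $p_t\in\mathcal P$ be adapted with $\Delta p_t=o(a_t)$. Let $y_0\in\mathcal Y$ and $y_{t+1}=\Gamma^{\mathcal Y}(y_t-a_tF_t(X_t))$, where $F_t(\tau)$ is adapted and tame for each $\tau$. Suppose that $\bar F_t=\sum_\tau\mu(\tau)F_t(\tau)$ satisfies*

$$\langle\bar F_t,y_t-y\rangle\ge f(p_t,y_t)-f(p_t,y)-o(1)\quad\text{uniformly in }y\in\mathcal Y. \tag{10}$$

*Then $f(p_t,y_t)-\min_yf(p_t,y)\to0$ almost surely.*

*Proof.* Subtracting a Lipschitz function of $p$, we may assume $\min_yf(p,y)=0$. Let

$$\ell(p,y)=\min_{y'\in\mathcal Y}\big\{f(p,y')+\tfrac12|y'-y|^2\big\}.$$

The minimizer $\hat y(p,y)$ is unique, and hence continuous by compactness. Choose $C$ larger than $\max f$ and $\operatorname{diam}(\mathcal Y)^2$. Moving from $y$ a fraction $f(p,y)/C$ of the way to a zero of $f(p,\cdot)$ shows that $\ell\le f-f^2/(2C)$. Therefore

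$$f(p,y)-f(p,\hat y)\ge f(p,y)-\ell(p,y)\ge\ell(p,y)^2/(2C).$$

Let $\ell_t$ and $\hat y_t$ be the values at $(p_t,y_t)$. Use $\hat y_t$ as a candidate in the minimum defining $\ell_{t+1}$. Since projection is nonexpansive, (10) gives

$$\begin{aligned}\Delta\ell_t&\le-a_t\langle F_t(X_t),y_t-\hat y_t\rangle+o(a_t)\\&\le-a_t\frac{\ell_t^2}{2C}-a_t\sum_\tau\langle F_t(\tau),y_t-\hat y_t\rangle I_t(\tau)+o(a_t).\end{aligned}$$

For each integer $n$, replace the map $\hat y$ in the last sum by a polynomial map uniformly within $1/n$ of it. The error is $O(a_t/n)$, with a constant independent of $n$. The new coefficients are tame, so the resulting series converges by Lemma 1. Lemma 2 now gives $\ell_t\to0$. Thus $f(p_t,\hat y_t)\to0$ and $|y_t-\hat y_t|\to0$, so $f(p_t,y_t)\to0$. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1(a) and Assumption 4-GTD2, almost surely every limit point $(\bar\theta^*,u^*,w^*)$ of $(\bar\theta_t,u_t,w_t)$ satisfies*

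$$\bar\theta^*\in\mathcal E,\qquad w^*\in\arg\max_{w\in W}\Lambda(\theta^*,u^*,w),\qquad u^*\in\arg\min_{u\in U}J(\theta^*,u).$$

*Proof.* All three iterates are tame, and so are the gradients of $\Lambda(\theta_t,u_t,w_t;\tau)$ for each $\tau$. Apply Lemma 5 with $y=w$, $p=(\theta,u)$, $f=-\Lambda$ and $a_t=\alpha_t$. Condition (10) holds by concavity of $\Lambda$ in $w$, and we obtain $\Lambda(\theta_t,u_t,w_t)=J(\theta_t,u_t)-o(1)$.

Since $\Lambda$ is affine in $u$, the Lipschitz function $J$ is convex in $u$, and

$$\langle\nabla_u\Lambda(\theta_t,u_t,w_t),u_t-u\rangle=\Lambda(\theta_t,u_t,w_t)-\Lambda(\theta_t,u,w_t)\ge J(\theta_t,u_t)-J(\theta_t,u)-o(1).$$

So Lemma 5 applies again, with $y=u$, $p=\theta$, $f=J$ and $a_t=\beta_t$. Continuity and Theorem 1(a) complete the proof. ∎

**Remark 2.** The two optimal sets in Theorem 2 are the equilibrium sets of the projected gradient flows for $w$ and $u$, equations (27) and (37) of Chung et al. (2019). Theorem 2 is therefore their GTD2 conclusion, with "asymptotically stable equilibria" again read as "equilibria". It holds for moving features of any rank.
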